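\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Extreme Value Limit for the Empirical Likelihood Change Point Test in Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Empirical likelihood gives a test for a change in the coefficients of an autoregressive (AR) model without specifying the error distribution. The main theorem of Piyadi Gamage and Ning (2017) states that the trimmed, maximally selected test statistic has a Gumbel limit when there is no change. In this paper, a short and self-contained proof of that theorem is given. The log likelihood ratio is squeezed between two explicit sums, which reduces it to a cumulative sum statistic without solving any score equation. The summands are then exchanged for normal vectors one at a time, so that no strong approximation is needed. The proof also lowers the moment requirement on the errors from order six to any order above four.
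\end{abstract}

\section{Introduction}
\noindent Change point analysis, which goes back to Page (1954), asks whether the law of a sequence of observations stays the same over time. When the location of the change is unknown, a two-sample statistic is maximized over the possible locations, and the null limit is often an extreme value law of the type found by Darling and Erd\H{o}s (1956). Horv\'ath (1993) obtained such a limit for the likelihood ratio of normal observations, and Cs\"org\H{o} and Horv\'ath (1997) gave a general theory. Davis, Huang and Yao (1995) treated the Gaussian likelihood ratio in AR models, and Ling (2007) treated Wald statistics in more general time series models. Both papers rely on strong invariance principles. Ling (2007) stressed that the two ends of the sample require approximations of both forward and backward sums.

Empirical likelihood (EL) is due to Owen (1988, 1990). Qin and Lawless (1994) extended it to general estimating equations, and Chuang and Chan (2002) to AR models. EL change point tests for independent data were studied by Zou et al.\ (2007), Liu et al.\ (2008) and Ciuperca and Salloum (2015). Akashi, Dette and Liu (2016) considered AR models with different estimating functions. They removed a fixed fraction of the sample at each end, so their limit is a functional of Brownian motion. Piyadi Gamage and Ning (2017) removed only $2\lfloor n^{1/2}\rfloor$ locations at each end, and their Theorem 1 gives an extreme value limit.

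The only argument for that theorem known to us is theirs. It finds a local solution of the score equations for the parameter and the Lagrange multiplier, proves its asymptotic normality, and obtains a quadratic form by inverting partitioned matrices. Two further lemmas make the expansion uniform in the change location. The first of these, and the final passage to the limit, are referred to analogous proofs in Cs\"org\H{o} and Horv\'ath (1997). The second is stated without proof.

In this paper, we replace that route by two elementary steps. The first works with the EL weights themselves. Weights of moderate likelihood are nearly uniform, and this confines the parameter to a small ball, on which one pair of inequalities gives the quadratic approximation. Arguments based on the weights appear in Lam and Zhou (2016), Duchi, Glynn and Namkoong (2021) and Namkoong (2026). Our two inequalities use weak duality and linear weights of the Euclidean likelihood type (see Owen, 2001). The second step is the replacement method of Lindeberg (1922), applied to a smoothed maximum as in Chatterjee (2005), Chernozhukov, Chetverikov and Kato (2013) and, for martingales, Belloni and Oliveira (2018). The trimming makes every coefficient of the cumulative sum at most $n^{-1/4}$, so a crude Taylor bound handles the whole sample at once. What remains is a known Gaussian limit, whose short proof we include.

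Section 2 describes the model and Section 3 defines the test statistic. The theorem is stated in Section 4 and discussed in Section 5. The Appendix contains the proof.

\section{The Changepoint Problem in the AR(p) Model}
\noindent We observe $X_{1-p},\dots,X_n$ and write $Y_t=(X_{t-1},\dots,X_{t-p})'$. The model with a change at $k$ is
$$X_t=\begin{cases}\Phi'Y_t+\epsilon_t, & t\le k,\\ (\Phi+\boldsymbol{\delta})'Y_t+\epsilon_t, & t>k,\end{cases}$$
where the errors $\epsilon_t$, $t\in\mathbb{Z}$, are independent with mean $0$ and variance $\sigma^2>0$. The hypotheses are
$$H_0:\boldsymbol{\delta}=0\qquad\text{and}\qquad H_1:\boldsymbol{\delta}\ne0\text{ for some unknown }k.$$
Under $H_0$ the process is stationary in the usual causal sense: $1-\sum_i\Phi_iz^i$ has no zero in $|z|\le1$, and $X_t$ is a moving average of $\epsilon_t,\epsilon_{t-1},\dots$ with geometrically decreasing coefficients. Then $EY_t=0$, the matrix $\Sigma=EY_tY_t'$ is positive definite, and $Y_t$ is independent of $\epsilon_t$.

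For a trial value $\theta=(\phi,v)$ of $\theta_0=(\Phi,\sigma^2)$, put $e_t(\phi)=X_t-\phi'Y_t$. The estimating function of Piyadi Gamage and Ning (2017) is the column vector
$$g_t(\theta)=\big(X_t,\;Y_te_t(\phi),\;e_t(\phi)^2-v\big)\in\mathbb{R}^{p+2}.$$
We abbreviate $g_t(\theta_0)$ to $g_t$. Under $H_0$ it has mean zero.

\section{Empirical Likelihood for the AR(p) Changepoint Model}
\noindent Let $I$ be a set of $m$ indices. Call weights $(w_t)_{t\in I}$ \emph{feasible} for $\theta$ if
$$w_t>0,\qquad\sum_{t\in I}w_t=m,\qquad\sum_{t\in I}w_tg_t(\theta)=0.$$
Thus $w_t/m$ are the usual EL probabilities. Define
$$\ell_I(\theta)=\inf\Big\{-2\sum_{t\in I}\log w_t:\ w\text{ is feasible for }\theta\Big\}\in[0,\infty],$$
with $\inf\emptyset=\infty$. For $I=\{1,\dots,k\}$ and $J=\{k+1,\dots,n\}$, let
\begin{equation}\label{eq:Z}
Z_{H_0,k}=\inf\{\ell_I(\phi,v)+\ell_J(\phi,v^*)\},\qquad
Z_{H_1,k}=\inf\{\ell_I(\phi,v)+\ell_J(\phi^*,v^*)\}.
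\end{equation}
Here $\phi$ and $\phi^*$ range over $\mathbb{R}^p$. In both infima $(v,v^*)$ ranges over the same set $\mathcal V\subset(0,\infty)^2$, which contains $(\sigma^2,\sigma^2)$. Taking $\mathcal V$ to be that point, the diagonal or the whole quadrant corresponds to a known variance, a common unknown variance or two unknown variances.

With $h=2\lfloor n^{1/2}\rfloor$, the trimmed statistic is
$$Z_n^*=\max_{h\le k\le n-h}\{-2\log\Lambda_k\},\qquad-2\log\Lambda_k=Z_{H_0,k}-Z_{H_1,k}\ge0.$$
We set $Z_n^*=\infty$ if one of these $Z_{H_0,k}$ is infinite. The proof shows that the probability of this event tends to zero.

\section{Main Result}
\noindent We use two conditions.
\begin{itemize}
\item[(C1)] $\sup_tE|\epsilon_t|^\nu<\infty$ for some $\nu>4$.
\item[(C2)] The smallest eigenvalue of $Eg_tg_t'$ is bounded away from zero, uniformly in $t$.
\end{itemize}

\begin{theorem}
Let $A(x)=(2\log x)^{1/2}$, $D_p(x)=2\log x+(p/2)\log\log x-\log\Gamma(p/2)$ and $u(n)=(n^2+h^2-nh)/h^2$. Under $H_0$, (C1) and (C2), for every real $z$,
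$$\lim_{n\to\infty}P\big\{A(\log u(n))\,(Z_n^*)^{1/2}\le z+D_p(\log u(n))\big\}=\exp(-e^{-z}).$$
\end{theorem}

This contains Theorem 1 of Piyadi Gamage and Ning (2017), in which $r=\dim\boldsymbol{\delta}=p$. Since $g_t$ has the coordinate $\epsilon_t^2-\sigma^2$, their assumption $E\|g_t\|^3<\infty$ gives (C1) with $\nu=6$. Condition (C2) is the positive definiteness which they assume in their Lemma 1. For identically distributed errors it holds automatically unless the errors take only two values, and it cannot be omitted (see Remark 1 in the Appendix).

\section{Discussion}
\noindent The proof shows that, uniformly in $k$,
$$-2\log\Lambda_k=\frac{n}{k(n-k)}\Big|\sum_{t\le k}\xi_t-\frac kn\sum_{t\le n}\xi_t\Big|^2+o_p(n^{-c}),\qquad\xi_t=\sigma^{-1}\Sigma^{-1/2}Y_t\epsilon_t,$$
for some $c>0$. The first and last coordinates of $g_t$ contribute equally under the two hypotheses and cancel. This explains why no long-run variance appears, although the coordinate $X_t$ is in general serially correlated.

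The infima in \eqref{eq:Z} are treated globally. We need no compact parameter space, no limit theory for EL estimators or multipliers, and no mixing condition. The outside tools are a martingale moment inequality, Kolmogorov's continuity criterion and the textbook hitting formulas for a one-dimensional diffusion.

The replacement step uses the trimming, and we make no claim about the untrimmed statistic. We also do not treat the separate results of Piyadi Gamage and Ning (2017) under $H_1$. Since the test is unchanged, we refer to their paper for simulations and a data example.

\section*{Appendix}
\noindent Throughout, $H_0$, (C1) and (C2) hold and $n$ is large. We may assume $\nu\le6$, and we put $\gamma=1/2-2/\nu\in(0,1/6]$. A \emph{segment} is a set $I=\{1,\dots,k\}$ or $I=\{k+1,\dots,n\}$ with $h\le k\le n-h$. Its size is denoted by $m$, so that $m\ge n^{1/2}$, and a bar denotes an average over it. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. The symbol $\tO(b)$ stands for a quantity of norm at most $Cb\log^Cn$. Constants $C$ are nonrandom and do not depend on $n$, the indices, the segment or $\theta$.

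Let $\mathcal F_t=\sigma(\epsilon_s:s\le t)$ and $W_t=(Y_t,\epsilon_t)$. Then $W_t=\sum_{j\ge0}\kappa_j\epsilon_{t-j}$, where $|\kappa_j|\le C\rho^j$ for some $\rho\in(0,1)$. Each coordinate of $g_t(\theta)$ is a polynomial in $W_t$ of degree at most two.

The first lemma gives rough bounds on sample moments by the standard projection argument (see Wu, 2005).

\begin{lemma}
Let $f_t=f(W_t)$, where $f$ is a monomial of degree at most four. Then
\begin{equation}
E\big|E(f_t\mid\mathcal F_{t-j})-Ef_t\big|\le C\rho^j.\tag{A.1}\label{eq:forget}
\end{equation}
Moreover, there are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ on which, for all such $f$ and all segments,
\begin{equation}
|\bar f_I-E\bar f_I|\le\begin{cases}m^{-1/2}\log^2n,&\deg f\le2,\\ m^{-2\gamma}\log^2n,&\deg f\le4,\end{cases}
\qquad\max_{t\in I}|W_t|^2=\tO(m^{1/2-\gamma}).\tag{A.2}\label{eq:good}
\end{equation}
\end{lemma}

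\begin{proof}
Take $q=2$ if $\deg f\le2$ and $q=\nu/4$ otherwise, so that $1<q\le2$ and $q\deg f\le\nu$. The operator $\Pi_s=E(\cdot\mid\mathcal F_s)-E(\cdot\mid\mathcal F_{s-1})$ annihilates any function of the errors that does not involve $\epsilon_s$. Hence, by H\"older's inequality,
$$\|\Pi_{t-j}f_t\|_q\le2\|f(W_t)-f(W_t-\kappa_j\epsilon_{t-j})\|_q\le C\rho^j.$$
Since $\bigcap_s\mathcal F_s$ is trivial, $E(f_t\mid\mathcal F_{t-j})-Ef_t=\sum_{i\ge j}\Pi_{t-i}f_t$ for $j\ge0$. This gives \eqref{eq:forget}.

Martingale differences $d_t$ satisfy $E\max_l|\sum_{t\le l}d_t|^q\le C_q\sum_tE|d_t|^q$ for $1<q\le2$, by the inequalities of Doob and of von Bahr and Esseen (1965). Apply this to $(\Pi_{t-j}f_t)_t$ for each $j$ and add the $L^q$ norms. For any interval $B$ of $N$ integers we get
$$\Big\|\max_{K\subset B}\Big|\sum_{t\in K}(f_t-Ef_t)\Big|\,\Big\|_q\le CN^{1/q},$$
where $K$ runs over the subintervals of $B$. Every segment lies in one of the $O(\log n)$ intervals $\{1,\dots,2^i\}$ or $\{n-2^i+1,\dots,n\}$ with $2^i<2m$. By Markov's inequality, outside an event of probability $O(1/\log n)$,
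$$\Big|\sum_{t\in K}(f_t-Ef_t)\Big|\le m^{1/q}\log^2n$$
for all $f$, all segments $I$ and all intervals $K\subset I$. Note that $4/\nu=1-2\gamma$. The choice $K=I$ gives the first part of \eqref{eq:good}. The choice $K=\{t\}$, with $f$ the fourth power of a coordinate, gives the second.
\end{proof}

The next lemma is deterministic once \eqref{eq:good} holds. Define
$$V_I=\frac1m\sum_{t\in I}Eg_tg_t',\qquad r_I(\theta)=\bar g_I-\big(0,\;\Sigma(\phi-\Phi),\;v-\sigma^2\big),\qquad Q_I(\theta)=m\,r_I(\theta)'V_I^{-1}r_I(\theta).$$
By (C1) and (C2), both $V_I$ and $V_I^{-1}$ are uniformly bounded.

\begin{lemma}
On $\mathcal E_n$, for every segment $I$ and every $\theta$ with $\min\{\ell_I(\theta),Q_I(\theta)\}\le\log^5n$,
$$\ell_I(\theta)=Q_I(\theta)+\tO(m^{-\gamma}).$$
\end{lemma}

\begin{proof}
All sums are over $I$. Put $L=\log^5n$ and $d=\phi-\Phi$. We first show that
\begin{equation}
\theta-\theta_0=\tO(m^{-1/2}).\tag{A.3}\label{eq:local}
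\end{equation}
If $Q_I(\theta)\le L$, this follows from $\bar g_I=\tO(m^{-1/2})$. If $\ell_I(\theta)\le L$, choose feasible weights with $-\sum\log w_t\le L$. Since $\log w\le2(\sqrt w-1)$,
$$\sum(\sqrt{w_t}-1)^2\le\sum(w_t-1-\log w_t)\le L.$$
So $\sqrt{w_t}+1\le2+\sqrt L$ and $\sum(w_t-1)^2\le L(2+\sqrt L)^2=\tO(1)$. By \eqref{eq:good}, $\sum|W_t|^4\le Cm$. The Cauchy--Schwarz inequality and \eqref{eq:good} now give
$$\frac1m\sum w_tW_tW_t'=\frac1m\sum W_tW_t'+\tO(m^{-1/2})=\begin{pmatrix}\Sigma&0\\0&\sigma^2\end{pmatrix}+\tO(m^{-1/2}).$$
Feasibility implies $(\sum w_tY_tY_t')d=\sum w_tY_t\epsilon_t$ and $v=m^{-1}\sum w_t(\epsilon_t-d'Y_t)^2$. This proves \eqref{eq:local}.

Next put $u_t=g_t(\theta)$ and $\widehat V=m^{-1}\sum u_tu_t'$. The difference
$$u_t-g_t=\big(0,\;-Y_tY_t'd,\;-2\epsilon_tY_t'd+(Y_t'd)^2-(v-\sigma^2)\big)$$
is a quadratic polynomial in $W_t$ with coefficients $\tO(m^{-1/2})$. Hence \eqref{eq:good} yields
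$$\bar u=r_I(\theta)+\tO(m^{-1})=\tO(m^{-1/2}),\qquad\widehat V=V_I+\tO(m^{-2\gamma}),\qquad\max_t|u_t|=\tO(m^{1/2-\gamma}).$$
Therefore $a_t=u_t'\widehat V^{-1}\bar u$ and $\widehat Q=m\,\bar u'\widehat V^{-1}\bar u$ satisfy
$$\max_t|a_t|=\tO(m^{-\gamma}),\qquad\widehat Q=Q_I(\theta)+\tO(m^{-2\gamma})=\tO(1).$$
In particular $|a_t|\le1/2$. The definitions give $\sum a_tu_t=\sum u_t$ and $\sum a_t=\sum a_t^2=\widehat Q$. We claim that
\begin{equation}
2\sum\log(1+a_t)\;\le\;\ell_I(\theta)\;\le\;-2\sum\log(1-a_t)-2\widehat Q.\tag{A.4}\label{eq:squeeze}
\end{equation}
Any feasible weights satisfy $\sum w_ta_t=0$, so that
$$\sum\log\{w_t(1+a_t)\}\le\sum\{w_t(1+a_t)-1\}=0.$$
This is the lower bound. The particular weights $w_t=(1-a_t)/(1-\widehat Q/m)$ are feasible, and $m\log(1-\widehat Q/m)\le-\widehat Q$. This gives the upper bound. By Taylor's formula, both bounds in \eqref{eq:squeeze} equal $\widehat Q+O(\sum|a_t|^3)$, and $\sum|a_t|^3\le\widehat Q\max_t|a_t|=\tO(m^{-\gamma})$.
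\end{proof}

For $x=(x_1,\dots,x_n)\in(\mathbb{R}^p)^n$ and $h\le k\le n-h$, define
$$c_{kt}=\Big(\frac n{k(n-k)}\Big)^{1/2}\Big(\mathbf 1_{\{t\le k\}}-\frac kn\Big),\qquad R_k(x)=\sum_{t=1}^nc_{kt}x_t,\qquad M(x)=\max_k|R_k(x)|.$$
Recall that $\xi_t=\sigma^{-1}\Sigma^{-1/2}Y_t\epsilon_t$. Let $\eta_1,\dots,\eta_n$ be independent $N(0,\Id)$ vectors in $\mathbb{R}^p$, independent of the errors. Write $A_n=A(\log u(n))$ and $D_n=D_p(\log u(n))$. Since $u(n)\sim n/4$, we have $A_n\sim(2\log\log n)^{1/2}$.

\begin{lemma}
If $\chi:\mathbb{R}\to\mathbb{R}$ and its first three derivatives are bounded and continuous, then
$$E\chi\big(A_nM(\xi)-D_n\big)-E\chi\big(A_nM(\eta)-D_n\big)\to0.$$
\end{lemma}

\begin{proof}
With $\beta=\log^2n$, put
$$F(x)=\frac1\beta\log\sum_k\exp\Big\{\big(1+\beta^2|R_k(x)|^2\big)^{1/2}\Big\},\qquad G(x)=\chi\big(A_nF(x)-D_n\big).$$
Then $0\le F-M\le(1+\log n)/\beta=o(1/A_n)$, so it suffices to prove $EG(\xi)-EG(\eta)\to0$.

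Let $b_t=\max_k|c_{kt}|$. We have $c_{kt}^2\le1/k$ for $t\le k$ and $c_{kt}^2\le1/(n-k)$ for $t>k$. Hence
$$b_t\le n^{-1/4},\qquad\sum_tb_t^2\le\sum_t\Big(\frac1t+\frac1{n+1-t}\Big)=O(\log n).$$
The first three directional derivatives of $(y_k)\mapsto\log\sum e^{y_k}$ are the mean, the covariance and the third mixed central moment of the directions, under probabilities proportional to $e^{y_k}$. They are therefore bounded by an absolute constant times the product of the sup norms of the directions. The function $y\mapsto(1+|y|^2)^{1/2}$ also has bounded derivatives of orders one to three. Writing $\partial_t$ for differentiation in $x_t$, the chain rule gives, uniformly in $x$,
\begin{equation}
\partial_tG=\tO(b_t),\qquad\partial_t^2G=\tO(b_t^2),\qquad\partial_s\partial_t^2G=\tO(b_sb_t^2)=\tO(n^{-1/4}b_t^2).\tag{A.5}\label{eq:deriv}
\end{equation}

Let $G_t(y)=G(\xi_1,\dots,\xi_{t-1},y,\eta_{t+1},\dots,\eta_n)$, and let $\mathcal H_t$ be its Hessian at $y=0$. Then
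$$EG(\xi)-EG(\eta)=\sum_tE\{G_t(\xi_t)-G_t(\eta_t)\}.$$
Given $\mathcal F_{t-1}$ and $(\eta_s)_{s>t}$, both $\xi_t$ and $\eta_t$ have mean zero, and their covariance matrices differ by $\Delta_t=\Sigma^{-1/2}(Y_tY_t'-\Sigma)\Sigma^{-1/2}$. Also $E|\xi_t|^3\le CE|Y_t|^3E|\epsilon_t|^3\le C$. Taylor's formula at $0$ therefore gives
$$E\{G_t(\xi_t)-G_t(\eta_t)\}=\tfrac12E\operatorname{tr}(\mathcal H_t\Delta_t)+\tO(n^{-1/4}b_t^2).$$
Take $j=\lceil\log^2n\rceil$, and form $\mathcal H_t^\circ$ from $\mathcal H_t$ by setting the arguments $\xi_s$ with $t-j<s<t$ equal to zero. Fewer than $j$ arguments change, and $E(|\xi_s||\Delta_t|)\le\|\xi_s\|_2\|\Delta_t\|_2\le C$. So \eqref{eq:deriv} gives
$$E\operatorname{tr}\{(\mathcal H_t-\mathcal H_t^\circ)\Delta_t\}=\tO(n^{-1/4}b_t^2).$$
The matrix $\mathcal H_t^\circ$ is determined by $\mathcal F_{t-j}$ and $\eta$. So \eqref{eq:forget} gives $E\operatorname{tr}(\mathcal H_t^\circ\Delta_t)=\tO(\rho^jb_t^2)$, where $\rho^j\le n^{-1/4}$. Summing over $t$, we obtain $EG(\xi)-EG(\eta)=\tO(n^{-1/4})$.
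\end{proof}

The last lemma is a form of the Gaussian results of Darling and Erd\H{o}s (1956) and Horv\'ath (1993). We prove it by the classical method of independent cycles (Berman, 1964; Davis, 1982). Khoshnevisan, Levin and Shi (2005) gave a related short proof of the Darling--Erd\H{o}s theorem by excursions.

\begin{lemma}
For every real $z$, $P\{A_nM(\eta)-D_n\le z\}\to\exp(-e^{-z})$.
\end{lemma}

\begin{proof}
Let $U$ be the stationary Ornstein--Uhlenbeck process in $\mathbb{R}^p$ with covariance $e^{-|\tau-\tau'|/2}\Id$, and put $\tau_k=\log\frac k{n-k}-\log\frac h{n-h}$. For $k\le l$,
$$\sum_tc_{kt}c_{lt}=\Big(\frac{k(n-l)}{l(n-k)}\Big)^{1/2}=e^{-(\tau_l-\tau_k)/2},$$
so $(R_k(\eta))_k$ has the law of $(U(\tau_k))_k$. The points $\tau_k$ partition $[0,T]$ with mesh at most $2/h$, where $T=2\log\frac{n-h}h\sim\log u(n)$. By Kolmogorov's criterion, the $\frac13$-H\"older constant of $U$ on a unit interval has finite mean. Thus $\max_k|U(\tau_k)|$ differs from $\max_{[0,T]}|U|$ by $O_p(Th^{-1/3})=o_p(1/A_n)$, and it suffices to treat the latter.

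The process $|U|$ is a recurrent diffusion, reflected at $0$ if $p=1$. Its generator is $f\mapsto(\psi f')'/(2\psi)$ and its scale function is $S$, where
$$\psi(y)=\frac{2^{1-p/2}}{\Gamma(p/2)}\,y^{p-1}e^{-y^2/2},\qquad S(y)=\int_1^y\frac{dx}{\psi(x)}\sim\frac1{y\psi(y)}\quad(y\to\infty).$$
After its first visit to $1$, cut the path into independent, identically distributed cycles, each running from $1$ until it hits $2$ and then until it returns to $1$. By the standard hitting formulas (Karlin and Taylor, 1981, Chapter 15), a cycle exceeds the level $y>2$ with probability $S(2)/S(y)$, and its mean duration is
$$\int_1^2\frac2{\psi(x)}\Big(\int_0^x\psi\Big)dx+\int_1^2\frac2{\psi(x)}\Big(\int_x^\infty\psi\Big)dx=2S(2).$$
Take $y=(z+D_n)/A_n$ and write $\lambda=\log u(n)$. Then
$$y^2/2=\log\lambda+(p/2)\log\log\lambda-\log\Gamma(p/2)+z+o(1),$$
and consequently
$$\frac T{2S(y)}\sim\frac{\lambda\,(y^2/2)^{p/2}e^{-y^2/2}}{\Gamma(p/2)}\to e^{-z}.$$
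Fix $\alpha\in(0,1)$. By the law of large numbers, the number of cycles up to time $T$ lies between $(1\pm\alpha)T/(2S(2))$ with probability tending to one. The path before the first cycle stays below $y$ with probability tending to one. Hence, up to $o(1)$, the probability $P(\max_{[0,T]}|U|\le y)$ lies between the two numbers
$$\big\{1-S(2)/S(y)\big\}^{(1\pm\alpha)T/(2S(2))}\to\exp\{-(1\pm\alpha)e^{-z}\}.$$
Letting $\alpha\to0$ completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem 1:}
\begin{proof}
Work on $\mathcal E_n$, and let $I=\{1,\dots,k\}$ and $J=\{k+1,\dots,n\}$. At $(\theta_0,\theta_0)$ the sum $Q_I+Q_J$ is $O(\log^4n)$ by \eqref{eq:good}, and so is $\ell_I+\ell_J$ by Lemma 2. Both parameter sets in \eqref{eq:Z} contain this point. In minimizing either sum we may therefore keep only the points where that sum is at most $\log^5n$. Since the summands are nonnegative, Lemma 2 applies to both segments at all such points. Thus replacing $\ell$ by $Q$ changes each infimum in \eqref{eq:Z} by $\tO(n^{-\gamma/2})$.

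Because $Y_t$ and $\epsilon_t$ are independent and centered, $Y_t\epsilon_t$ has covariance $\sigma^2\Sigma$ and is uncorrelated with both $X_t=\Phi'Y_t+\epsilon_t$ and $\epsilon_t^2-\sigma^2$. So $V_I$ splits into two blocks, and
$$Q_I(\phi,v)=k\,\big|\bar\xi_I-\sigma^{-1}\Sigma^{1/2}(\phi-\Phi)\big|^2+N_I(v),$$
where $N_I\ge0$ does not depend on $\phi$. The same holds for $J$, with $n-k$ in place of $k$. The term $\inf_{\mathcal V}\{N_I(v)+N_J(v^*)\}$ occurs in both infima and cancels. The remaining terms have minimum $0$ under $H_1$, while under $H_0$ their minimum is
$$\min_{y\in\mathbb{R}^p}\big\{k|\bar\xi_I-y|^2+(n-k)|\bar\xi_J-y|^2\big\}=\frac{k(n-k)}n|\bar\xi_I-\bar\xi_J|^2=|R_k(\xi)|^2.$$
Hence $-2\log\Lambda_k=|R_k(\xi)|^2+\tO(n^{-\gamma/2})$ uniformly in $k$, and
$$A_n\big|(Z_n^*)^{1/2}-M(\xi)\big|=\tO(n^{-\gamma/4})\quad\text{on }\mathcal E_n.$$
By Lemmas 3 and 4, $A_nM(\xi)-D_n$ converges in distribution to the law $\exp(-e^{-z})$. Since $P(\mathcal E_n)\to1$, so does $A_n(Z_n^*)^{1/2}-D_n$.
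\end{proof}

\begin{remark}\normalfont
Suppose that the errors are identically distributed and (C2) fails. By the block structure just used, $\epsilon_t^2-\sigma^2=cX_t$ almost surely for a constant $c$. Given $\mathcal F_{t-1}$, this is a quadratic equation for $\epsilon_t$, so the errors take only two values. Symmetric errors $\pm\sigma$ are an example.

If moreover the variance is known, the conclusion of Theorem 1 fails. Indeed, weights feasible for $(\phi,\sigma^2)$ then satisfy
$$m\sigma^2=\sum w_t\epsilon_t^2=\sum w_te_t(\phi)^2+\sum w_t\{(\phi-\Phi)'Y_t\}^2=m\sigma^2+\sum w_t\{(\phi-\Phi)'Y_t\}^2.$$
So $g_t(\phi,\sigma^2)=g_t$ on the whole segment. Thus $Z_{H_0,k}=Z_{H_1,k}$ for every $k$, and $Z_n^*$ takes only the values $0$ and $\infty$.
\end{remark}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace*{-1.5em}Akashi, F., Dette, H. and Liu, Y. (2016). Change point detection in autoregressive models with no moment assumptions. arXiv:1612.01520.

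von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.

Belloni, A. and Oliveira, R. I. (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

Berman, S. M. (1964). Limiting distribution of the maximum of a diffusion process. \emph{Ann. Math. Statist.} 35, 319--329.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.

Chuang, C.-S. and Chan, N. H. (2002). Empirical likelihood for autoregressive models, with applications to unstable time series. \emph{Statist. Sinica} 12, 387--407.

Ciuperca, G. and Salloum, Z. (2015). Empirical likelihood test in a posteriori change-point nonlinear model. \emph{Metrika} 78. arXiv:1312.3757.

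Cs\"org\H{o}, M. and Horv\'ath, L. (1997). \emph{Limit Theorems in Change-Point Analysis}. Wiley.

Darling, D. A. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23, 143--155.

Davis, R. A. (1982). Maximum and minimum of one-dimensional diffusions. \emph{Stochastic Process. Appl.} 13, 1--9.

Davis, R. A., Huang, D. and Yao, Y.-C. (1995). Testing for a change in the parameter values and order of an autoregressive model. \emph{Ann. Statist.} 23, 282--304.

Duchi, J. C., Glynn, P. W. and Namkoong, H. (2021). Statistics of robust optimization: a generalized empirical likelihood approach. \emph{Math. Oper. Res.} 46, 946--969.

Horv\'ath, L. (1993). The maximum likelihood method for testing changes in the parameters of normal observations. \emph{Ann. Statist.} 21, 671--680.

Karlin, S. and Taylor, H. M. (1981). \emph{A Second Course in Stochastic Processes}. Academic Press.

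Khoshnevisan, D., Levin, D. A. and Shi, Z. (2005). An extreme-value analysis of the LIL for Brownian motion. \emph{Electron. Commun. Probab.} 10, 196--206.

Lam, H. and Zhou, E. (2016). The empirical likelihood approach to quantifying uncertainty in sample average approximation. arXiv:1604.02573.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15, 211--225.

Ling, S. (2007). Testing for change points in time series models and limiting theorems for NED sequences. \emph{Ann. Statist.} 35, 1213--1237.

Liu, Y., Zou, C. and Zhang, R. (2008). Empirical likelihood ratio test for a change-point in linear regression model. \emph{Comm. Statist. Theory Methods} 37, 2551--2563.

Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.

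Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.

Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman and Hall/CRC.

Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} 41, 100--115.

Piyadi Gamage, R. D. and Ning, W. (2017). Empirical likelihood for change point detection in autoregressive models. arXiv:1711.09533. (Our numbering and comments refer to this version.)

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

Zou, C., Liu, Y., Qin, P. and Wang, Z. (2007). Empirical likelihood ratio test for the change-point problem. \emph{Statist. Probab. Lett.} 77, 374--382.

\endgroup
\end{document}
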